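\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Performance-Barrier Event-Triggered Control of\\ Linearized Traffic Flow: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the linearized Aw--Rascle--Zhang (ARZ) model of congested traffic, Zhang, Rathnayake, Diagne, and Krstic designed a performance-barrier event-triggered speed limit under full-state backstepping feedback. They proved that, with their choice of trigger parameters, the closed loop has an explicit minimal dwell-time, respects an exponentially decaying barrier, and converges exponentially in the spatial $L^2$ norm. We give a short proof of this theorem, with the same trigger, the same constants, and arbitrary $L^2$ initial data. A weighted difference between the squared input holding error and the dynamic variable of the trigger is monotone, over windows as long as the minimal dwell-time, when the weight solves a scalar linear ODE. This one use of the product rule replaces both the comparison with a second closed loop and the Riccati-type dwell-time argument. It also proves their periodic and self-triggered theorems, with no matrix exponential and without the upper bound that those theorems place on the decay rate of the dynamic variable.
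\end{abstract}

\section{Introduction}

\subsection{Boundary control of the linearized ARZ traffic model}

On a congested freeway, small disturbances can develop into stop-and-go waves. The ARZ model \cite{AR,HMZ} describes these waves by two hyperbolic PDEs for density and velocity. Its linearization about a congested equilibrium is a $2\times2$ system with one characteristic running in each direction. Yu and Krstic \cite{YK} stabilized it by a variable speed limit (VSL) at the outlet, using the backstepping method of \cite{VKC,CVKB}. Their speed limit varies continuously, whereas a road sign should keep its value for some time after each change.

\subsection{Event-based control of PDE systems and dwell-time proofs}

In event-triggered control (ETC), the input is frozen until a state-dependent test calls for an update. The delicate point is to bound the time between updates, the \emph{dwell-time}, from below. Girard's dynamic trigger \cite{Gir} was carried over to $2\times2$ hyperbolic systems in \cite{EGMP} and to the linearized ARZ model in \cite{EYK}. These \emph{regular} designs (R-ETC) make a Lyapunov function decrease. The \emph{performance-barrier} designs (P-ETC) of Ong and Cort\'es \cite{OC} only keep it below a decaying exponential. They were adapted to reaction-diffusion PDEs in \cite{RDCK} and to the linearized ARZ model by Zhang, Rathnayake, Diagne, and Krstic \cite{ZRDK}. Each family has a continuously monitored form (CETC), a periodically monitored form (PETC), and a self-triggered form (STC). For the last two, see also \cite{RD,SRD}.

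The central result of \cite{ZRDK} is its Theorem~3, on P-CETC. Its proof follows \cite{RDCK} and reaches the dwell-time in two stages. A regular closed loop is restarted at each event and shown to fire no later than the performance-barrier loop \cite[Lemma~2]{ZRDK}. The dwell-time of the regular loop \cite[Lemma~8]{ZRDK} is then referred to the argument of \cite{EGMP}. That argument, in the tradition of \cite{Tab,Gir}, forms a quotient of trigger signals, bounds its derivative by a quadratic polynomial in the quotient, and integrates this Riccati inequality. The P-PETC theorem needs in addition the diagonalization of a forced two-dimensional linear system \cite[Lemma~5]{ZRDK}, and the P-STC theorem needs a further set of bounds \cite[Lemma~6]{ZRDK}.

We know of no other proof of these theorems. The later designs \cite{RD26,SD} use different triggers, in which a waiting time is imposed by definition. The abstract theory of \cite{BBELL} assumes a bounded control operator, which excludes boundary actuation.

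\subsection{Results}

We prove Theorems~1--5 of \cite{ZRDK}, for the same linearized plant and under the same parameter selection (Assumption~\ref{asm} below), from a single monotonicity statement. Let $d$ be the input holding error, let $m$ be the dynamic variable, and let $\theta,\theta_m,\eta,\sigma,a,\tau_d$ be the constants of \cite{ZRDK}, recalled in Section~\ref{sec:est}. Let $\varphi'=a\varphi+\theta\theta_m$ with $\varphi(0)=1$. Between events, the function
\[
\xi\longmapsto e^{\eta\xi}\big(\varphi(t-\xi)\,d^2(\xi)-\theta m(\xi)\big),\qquad \xi\le t,
\]
is nonincreasing wherever $\varphi(t-\xi)\le 1/(1-\sigma)$, that is, wherever $t-\xi\le\tau_d$. It is negative at an event, where $d=0$. So $d^2<\theta m$ for the next $\tau_d$ units of time, and the trigger cannot fire.

Weighting a sampling error by a function of a clock is an idea from networked control \cite{CTN,DBH}, used for hyperbolic PDEs in \cite{RD26,SD}. There the weight solves a Riccati equation and is part of the design. Here it solves a linear equation and serves only to analyze a given trigger. One consequence of the monotonicity, inequality \eqref{window}, is the bound of \cite[Lemma~5]{ZRDK}, which is used there only for periodic monitoring. What we add is its short derivation, and the observation that the same computation yields the dwell-time and the self-trigger.

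The supporting estimates are not new, and we reprove them in full. Lemma~\ref{lem:plant} corresponds to estimates in \cite{EGMP,EYK,ZRDK}, and the two differential inequalities in Lemma~\ref{lem:sign} appear in \cite{RDCK}. Writing a backstepping target system as a delay equation is a known device; see \cite{ADM}. The only result we import is the continuous-time backstepping transformation that defines the controller.

\subsection{Contributions}

\noindent\textit{Major contributions:}
\begin{itemize}
\item A direct proof of the P-CETC theorem \cite[Theorem~3]{ZRDK}, with the same $\tau_d$ and the same decay rate. It uses no auxiliary closed loop, no quotient, and no nonlinear comparison principle.
\item Proofs of the P-PETC and P-STC theorems \cite[Theorems~4 and~5]{ZRDK} by substitution into the same lemma. The regular theorems \cite[Theorems~1 and~2]{ZRDK} become the special case $c=0$ and are no longer prerequisites.
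\end{itemize}
\noindent\textit{Other contribution:}
\begin{itemize}
\item Removal of the hypothesis $\eta\le b$ from the P-PETC and P-STC theorems, with $b$ as in \eqref{consts}. The decay rate of the barrier is $\min\{b,\eta\}$, as for P-CETC.
\end{itemize}

\subsection{Notation}

We write $\mathbb N=\{0,1,\dots\}$, $\mathbb R_+=[0,\infty)$, and $\inf\emptyset=\infty$. The norm of $L^2(0,\ell)$ is $\|\cdot\|$, and $\alpha[t]=\alpha(\cdot,t)$. Differential relations between locally absolutely continuous functions hold almost everywhere, unless more is stated. Solutions of PDEs are the usual $L^2$ solutions, namely limits of classical solutions as the initial and boundary data converge in $L^2$.

\subsection{Organization}

Section~\ref{sec:model} recalls the plant and the controller. Section~\ref{sec:est} proves the estimates shared by all triggers, and Section~\ref{sec:petc} deduces the theorems. Section~\ref{sec:concl} concludes. The Appendix contains two routine differentiations.

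\section{Continuous-time Control and Emulation}\label{sec:model}

\subsection{Linearized ARZ model}

Consider a road of length $\ell$ and an equilibrium with velocity $v^\star$, pressure $p^\star$, and pressure exponent $\gamma$. In the congested regime, $\lambda_1:=v^\star$ and $\lambda_2:=\gamma p^\star-v^\star$ are positive. In scaled Riemann variables, the linearized model studied in \cite{YK,ZRDK} is
\begin{equation}\label{plant}
\bar w_t+\lambda_1\bar w_x=\bar c_1(x)\bar v,\qquad
\bar v_t-\lambda_2\bar v_x=\bar c_2(x)\bar w,\qquad
\bar w(0,t)=-r_0\bar v(0,t),
\end{equation}
and $\bar v(\ell,t)$ equals $r_1$ times the deviation of the speed limit from $v^\star$. Here
\[
r_0=\frac{\lambda_2}{\lambda_1},\quad r_1=e^{c_2\ell/\lambda_2},\quad
\bar c_1(x)=c_2e^{(c_1/\lambda_1-c_2/\lambda_2)x},\quad
\bar c_2(x)=-c_1e^{(c_2/\lambda_2-c_1/\lambda_1)x}.
\]
The constants $c_1,c_2>0$ depend on the equilibrium and on the relaxation time. Their values play no role below.

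\subsection{Continuous-time PDE backstepping control}

We use the following result of \cite{VKC,CVKB}. There are $2\times2$ matrix kernels $K$ and $L=(L^{ij})$, of class $C^1$ on $\{0\le y\le x\le\ell\}$, such that
\begin{equation}\label{bs}
\binom{\alpha}{\beta}(x)=\binom{\bar w}{\bar v}(x)-\int_0^xK(x,y)\binom{\bar w}{\bar v}(y)\,dy,\qquad
\binom{\bar w}{\bar v}(x)=\binom{\alpha}{\beta}(x)+\int_0^xL(x,y)\binom{\alpha}{\beta}(y)\,dy
\end{equation}
are mutually inverse bounded maps of $L^2((0,\ell);\mathbb R^2)$, under which \eqref{plant} is equivalent to
\begin{equation}\label{target}
\alpha_t+\lambda_1\alpha_x=0,\qquad \beta_t-\lambda_2\beta_x=0,\qquad \alpha(0,t)=-r_0\beta(0,t).
\end{equation}
The kernel equations include the boundary condition $\lambda_2L^{22}(x,0)=-r_0\lambda_1L^{21}(x,0)$.

The equivalence passes from classical to $L^2$ solutions by continuity. Put $L_1=L^{21}(\ell,\cdot)$ and $L_2=L^{22}(\ell,\cdot)$, so that $L_2(0)=-L_1(0)$. The backstepping feedback is
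\begin{equation}\label{U}
U(t)=\frac1{r_1}\int_0^\ell\big(L_1(x)\alpha(x,t)+L_2(x)\beta(x,t)\big)\,dx,
\end{equation}
and \eqref{bs} at $x=\ell$ gives $\beta(\ell,t)=\bar v(\ell,t)-r_1U(t)$.

\subsection{Emulation of the backstepping control}

Let $0=t_0<t_1<\cdots$ be the event times. On $[t_k,t_{k+1})$ the applied input is
\begin{equation}\label{hold}
\bar v(\ell,t)=r_1U(t_k),\qquad\text{equivalently}\qquad \beta(\ell,t)=r_1d(t),\quad d(t):=U(t_k)-U(t).
\end{equation}
The \emph{held solution} from $t_k$ is obtained by imposing \eqref{hold} for all $t\ge t_k$. Each trigger selects $t_{k+1}$ from the held solution, and the closed loop follows that solution until $t_{k+1}$. If $t_{k+1}=\infty$, there are no further events.

\begin{prop}[Well-posedness under a held input]\label{prop}
Every state in $L^2((0,\ell);\mathbb R^2)$ at time $t_k$ generates a unique held solution in $\mathcal C^0([t_k,\infty);L^2((0,\ell);\mathbb R^2))$. Its trace $\alpha(\ell,\cdot)$ is locally square integrable.
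\end{prop}

\begin{proof}
Let $D=\ell/\lambda_1+\ell/\lambda_2$. By the method of characteristics, \eqref{target} with $\beta(\ell,\cdot)=r_1d$ means that
\begin{equation}\label{char}
\beta(x,t)=r_1\,d\Big(t-\frac{\ell-x}{\lambda_2}\Big),\qquad
\alpha(x,t)=-r_0r_1\,d\Big(t-\frac{\ell}{\lambda_2}-\frac{x}{\lambda_1}\Big),
\end{equation}
where the same formulas at $t=t_k$ define $d$ on $(t_k-D,t_k)$ from the given state. Substituting in \eqref{U} gives
\begin{equation}\label{conv}
U(t)=\int_0^Dg(s)\,d(t-s)\,ds,\qquad
g(s)=\begin{cases}\lambda_2L_2(\ell-\lambda_2s),&s\le\ell/\lambda_2,\\
-\lambda_2L_1\big(\lambda_1(s-\ell/\lambda_2)\big),&s\ge\ell/\lambda_2.\end{cases}
\end{equation}
The two branches agree at $s=\ell/\lambda_2$, so $g$ is Lipschitz. Thus \eqref{hold} is the Volterra equation $d(t)=U(t_k)-\int_0^Dg(s)d(t-s)\,ds$. On successive intervals of a fixed length $\delta$ with $\delta\max|g|<1$, its right side is a contraction in $L^2$. It therefore has a unique solution $d\in L^2_{\rm loc}$. Both claims follow from \eqref{char}, since translation is continuous in $L^2$.
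\end{proof}

\section{Estimates Common to Regular and Performance-barrier ETC}\label{sec:est}

\subsection{Parameters and triggering function}

Define
\[
\varepsilon_0=4\lambda_2^2L_2(\ell)^2,\qquad
\varepsilon_1=\frac{4\lambda_1^2}{r_1^2}\|L_1'\|^2,\qquad
\varepsilon_2=\frac{4\lambda_2^2}{r_1^2}\|L_2'\|^2,\qquad
\varepsilon_3=\frac{4\lambda_1^2}{r_1^2}L_1(\ell)^2.
\]
The following selection is that of \cite[Assumption~2]{ZRDK}. It is in force from now on.

\begin{asm}[Event-trigger parameters]\label{asm}
Let $\theta,\eta,\mu>0$ and $\sigma\in(0,1)$ be arbitrary, and let $r=\max\{\lambda_1e^{\mu\ell/\lambda_1},\lambda_2/r_0^2\}$. Take
\[
\kappa_i=\frac{\varepsilon_i}{\theta(1-\sigma)}\quad(i=1,2,3),\qquad
C>\max\Big\{\kappa_3e^{\mu\ell/\lambda_1},\frac{r\max\{\kappa_1,\kappa_2\}}{\mu}\Big\},\qquad
\theta_m=Cr_0^2r_1^2e^{\mu\ell/\lambda_2}.
\]
\end{asm}

These parameters determine the positive constants
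\begin{equation}\label{consts}
b=\mu-\frac{r\max\{\kappa_1,\kappa_2\}}{C},\quad b^\star=\min\{b,\eta\},\quad a=1+\varepsilon_0+\eta,\quad
\tau_d=\frac1a\ln\Big(1+\frac{\sigma a}{(1-\sigma)(a+\theta\theta_m)}\Big).
\end{equation}
Fix $c\ge0$ and $m(0)>0$. The performance-barrier designs have $c>0$, and the regular ones have $c=0$. All of them use the signals
\begin{align}
V_1(t)&=C\int_0^\ell\Big(\frac{e^{-\mu x/\lambda_1}}{\lambda_1}\alpha^2(x,t)+\frac{r_0^2e^{\mu x/\lambda_2}}{\lambda_2}\beta^2(x,t)\Big)dx,\label{V1}\\
S(t)&=\kappa_1\|\alpha[t]\|^2+\kappa_2\|\beta[t]\|^2+\kappa_3\alpha^2(\ell,t),\nonumber\\
\dot m(t)&=-\eta m(t)-\theta_md^2(t)+S(t)+cW(t),\label{m}\\
V(t)&=V_1(t)+m(t),\qquad W(t)=e^{-b^\star t}V(0)-V(t),\nonumber\\
\Gamma(t)&=d^2(t)-\theta m(t)-\frac{c}{\theta_m}W(t).\label{Gamma}
\end{align}
Here $V$ is the Lyapunov function, $W$ the performance residual, and $\Gamma$ the triggering function. The variable $m$ is continuous across events. After substituting for $W$, equation \eqref{m} is a linear ODE with locally integrable forcing. So it has a unique locally absolutely continuous solution along each held solution. The definition of $r$ gives
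\begin{equation}\label{coerc}
\|\alpha[t]\|^2+\|\beta[t]\|^2\le\frac rC\,V_1(t).
\end{equation}

\begin{lem}\label{lem:plant}
Along a held solution, $V_1$ and $d$ are locally absolutely continuous, and
\begin{align}
\dot V_1&\le-bV_1+\theta_md^2-S,\label{dV1}\\
\tfrac{d}{dt}(d^2)&\le(a-\eta)d^2+(1-\sigma)\theta S.\label{dd}
\end{align}
\end{lem}

The two computations are carried out in the Appendix. Everything that follows concerns scalar functions of time.

\subsection{Signs of $m$ and $W$}

Call an event time $t_k<\infty$ \emph{admissible} if $m(t_k)>0$ and $W(t_k)\ge0$. Since $W(0)=0$, the time $t_0=0$ is admissible. For admissible $t_k$, let $T_k\in(t_k,\infty]$ be the first zero of $m$ along the held solution, with $T_k=\infty$ if there is none. The next two lemmas refer to this held solution.

\begin{lem}\label{lem:sign}
Let $t_k$ be admissible.
\begin{enumerate}
\item[(i)] On $[t_k,T_k)$ we have $\dot V\le-b^\star V+cW$. Moreover, $W(t)\ge e^{-(\eta+c)(t-s)}W(s)\ge0$ for $t_k\le s\le t<T_k$.
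\item[(ii)] If $t_k\le t<\infty$ and $\Gamma\le0$ on $(t_k,\min\{t,T_k\})$, then $t<T_k$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Add \eqref{m} and \eqref{dV1}. As $m>0$, we get $\dot V\le-bV_1-\eta m+cW\le-b^\star V+cW$, which is the same as $\dot W\ge-(b^\star+c)W$. Integrate, and use $W(t_k)\ge0$ and $b^\star\le\eta$.

(ii) By \eqref{m} and \eqref{Gamma}, $\dot m=-(\eta+\theta\theta_m)m-\theta_m\Gamma+S$. If $T_k\le t$, then $\dot m\ge-(\eta+\theta\theta_m)m$ on $(t_k,T_k)$. This gives $m(T_k)>0$, a contradiction.
\end{proof}

\subsection{A monotone quantity}

For $\nu>0$, let
\begin{equation}\label{phi}
\varphi_\nu(u)=\Big(1+\frac{\theta\theta_m}{\nu}\Big)e^{\nu u}-\frac{\theta\theta_m}{\nu}.
\end{equation}
This is the increasing solution of $\varphi_\nu'=\nu\varphi_\nu+\theta\theta_m$ with $\varphi_\nu(0)=1$. The formula for $\tau_d$ in \eqref{consts} says exactly that
\begin{equation}\label{phitau}
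(1-\sigma)\,\varphi_a(\tau_d)=1.
\end{equation}

\begin{lem}\label{lem:key}
Let $t_k$ be admissible, let $t_k\le s\le t<T_k$, and put $u=t-s$. Suppose that constants $\nu>0$, $q\ge0$ and an absolutely continuous function $Y$ on $[s,t]$ satisfy
\[
d^2\le Y,\qquad \dot Y\le(\nu-\eta)Y+q\theta S,\qquad q\,\varphi_\nu(u)\le1.
\]
Then
\begin{equation}\label{key}
e^{\eta u}\,\Gamma(t)\le\varphi_\nu(u)Y(s)-\theta m(s)-\frac{c}{\theta_m}e^{-cu}W(s).
\end{equation}
\end{lem}

\begin{proof}
For $\xi\in[s,t]$, write $\varphi=\varphi_\nu(t-\xi)$ and $Z(\xi)=e^{\eta(\xi-s)}\big(\varphi Y(\xi)-\theta m(\xi)\big)$. The product rule and \eqref{m} give
\begin{align*}
e^{-\eta(\xi-s)}\dot Z&=\varphi\,\big(\dot Y-(\nu-\eta)Y\big)-\theta\theta_mY-\theta(\dot m+\eta m)\\
&\le-\theta(1-q\varphi)S-\theta\theta_m(Y-d^2)-\theta cW\;\le\;0,
\end{align*}
where $W\ge0$ by Lemma~\ref{lem:sign}(i). Hence
\[
e^{\eta u}\big(d^2(t)-\theta m(t)\big)\le Z(t)\le Z(s)=\varphi_\nu(u)Y(s)-\theta m(s).
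\]
Lemma~\ref{lem:sign}(i) also gives $e^{\eta u}W(t)\ge e^{-cu}W(s)$, and \eqref{key} follows.
\end{proof}

By \eqref{dd} and \eqref{phitau}, we may take $(Y,\nu,q)=(d^2,a,1-\sigma)$ whenever $u\le\tau_d$. This gives
\begin{equation}\label{window}
e^{\eta u}\,\Gamma(t)\le\varphi_a(u)d^2(s)-\theta m(s)-\frac{c}{\theta_m}e^{-cu}W(s),\qquad u=t-s\le\tau_d.
\end{equation}
At $s=t_k$ we have $d(s)=0$, $m(s)>0$, and $W(s)\ge0$. Therefore
\begin{equation}\label{quiet}
\Gamma(t)<0\qquad\text{if } t_k\le t\le t_k+\tau_d\text{ and } t<T_k.
\end{equation}

\section{Performance-barrier Event-triggered Control (P-ETC)}\label{sec:petc}

\subsection{Continuous-time event-triggered control (P-CETC)}

This strategy pairs the input \eqref{hold} with the trigger
\begin{equation}\label{cetc}
t_{k+1}=\inf\{t>t_k:\Gamma(t)>0\}.
\end{equation}
The next theorem is \cite[Theorem~3]{ZRDK} when $c>0$ and \cite[Theorem~1]{ZRDK} when $c=0$.

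\begin{thm}[Results under P-CETC]\label{thm:cetc}
Let Assumption~\ref{asm} hold, and let $c\ge0$, $m(0)>0$, and $(\bar w[0],\bar v[0])\in L^2((0,\ell);\mathbb R^2)$. Then the closed loop \eqref{plant}, \eqref{hold}, \eqref{m}, \eqref{cetc} satisfies $\Gamma(t)\le0$ for all $t\ge0$ and has the following properties.
\begin{enumerate}
\item[R1:] $t_{k+1}-t_k\ge\tau_d$ whenever $t_k<\infty$. In particular, there is no Zeno behavior.
\item[R2:] There is a unique solution $(\bar w,\bar v)\in\mathcal C^0(\mathbb R_+;L^2((0,\ell);\mathbb R^2))$.
\item[R3:] $m(t)>0$ for all $t\ge0$.
\item[R4:] $\dot V\le-b^\star V+c\,(e^{-b^\star t}V(0)-V)$ between events, and $V(t)\le e^{-b^\star t}V(0)$ for all $t\ge0$.
\item[R5:] $\|\bar w[t]\|+\|\bar v[t]\|\le N\sqrt{2rV(0)/C}\;e^{-b^\star t/2}$ for all $t\ge0$, where $N$ is the operator norm of the second map in \eqref{bs}.
\end{enumerate}
\end{thm}

\begin{proof}
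\emph{One interval.} Let $t_k$ be admissible, and consider the held solution. By \eqref{cetc}, $\Gamma\le0$ on $(t_k,t_{k+1})$. By Lemma~\ref{lem:sign}(ii), every finite $t\in[t_k,t_{k+1}]$ then satisfies $t<T_k$. In particular, if $t_{k+1}$ is finite, it is admissible by Lemma~\ref{lem:sign}(i). In that case continuity also gives $\Gamma(t_{k+1})\ge0$ along the held solution, so \eqref{quiet} forces $t_{k+1}>t_k+\tau_d$.

\emph{All intervals.} By induction from $t_0$, every event time is admissible and R1 holds. The intervals $[t_k,t_{k+1})$ therefore cover $\mathbb R_+$, and Proposition~\ref{prop} gives R2. On each of them $\Gamma\le0$ and $t<T_k$. This gives R3, and Lemma~\ref{lem:sign}(i) gives R4. Finally, $V_1\le V\le e^{-b^\star t}V(0)$, so R5 follows from \eqref{coerc} and \eqref{bs}.
\end{proof}

\begin{rem}
With $L^2$ data, $\dot V$ contains the merely integrable term $\alpha^2(\ell,\cdot)$ and need not exist at every time. However, $V$ is locally absolutely continuous, and the right side of the differential inequality in R4 is continuous. Averaging over $[t,t+\delta]$ and letting $\delta\downarrow0$ shows that the inequality holds at \emph{every} $t$ for the upper right Dini derivative. In particular, it holds wherever $\dot V(t)$ exists.
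\end{rem}

\subsection{Periodic event-triggered control (P-PETC)}

Fix a period $0<h\le\tau_d$. This strategy pairs \eqref{hold} with the trigger
\begin{equation}\label{petc}
t_{k+1}=\inf\{t\in h\mathbb N:\ t>t_k,\ \tilde\Gamma(t)>0\},
\end{equation}
where
\[
\tilde\Gamma=\big((a+\theta\theta_m)e^{ah}-\theta\theta_m\big)d^2-\theta am-\frac{ac}{\theta_m}e^{-ch}W
=a\Big(\varphi_a(h)d^2-\theta m-\frac{c}{\theta_m}e^{-ch}W\Big).
\]

\begin{thm}[Results under P-PETC]\label{thm:petc}
Under the hypotheses of Theorem~\ref{thm:cetc}, replace \eqref{cetc} by \eqref{petc}, with $0<h\le\tau_d$. Then events are at least $h$ apart, $\Gamma(t)\le0$ for all $t\ge0$, and R2--R5 hold.
\end{thm}

\begin{proof}
The spacing is built into \eqref{petc}. Let $t_k\in h\mathbb N$ be admissible, let $t_k\le t<\min\{t_{k+1},T_k\}$, and let $s$ be the last point of $h\mathbb N$ in $[t_k,t]$. Then $\tilde\Gamma(s)\le0$, either because $s=t_k$ and $d(s)=0$, or because the test at $s$ produced no event. Since $u=t-s<h\le\tau_d$ and $W(s)\ge0$, inequality \eqref{window} gives
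\[
e^{\eta u}\,\Gamma(t)\le\tilde\Gamma(s)/a\le0.
\]
By Lemma~\ref{lem:sign}, $[t_k,t_{k+1})\subset[t_k,T_k)$, and $t_{k+1}$ is admissible if it is finite. The second paragraph of the proof of Theorem~\ref{thm:cetc} now applies, with spacing $h$.
\end{proof}

\subsection{Self-triggered control (P-STC)}

Define
\[
\varrho=\frac4{r_1^2}\max\Big\{\lambda_1e^{\mu\ell/\lambda_1}\|L_1\|^2,\ \frac{\lambda_2}{r_0^2}\|L_2\|^2\Big\},\qquad
\varrho^\star=\frac{\theta_m\varrho}{C},\qquad H(t)=\frac{3\varrho}{C}V_1(t),
\]
and in this subsection put $\nu=\varrho^\star+\eta$. The strategy pairs \eqref{hold} with the rule
\begin{equation}\label{stc}
t_{k+1}=t_k+\max\{\tau_d,\check\tau(t_k)\},\qquad
\check\tau=\frac1{\nu+c}\ln\frac{\theta m+\theta\theta_mH/\nu+cW/\theta_m}{(1+\theta\theta_m/\nu)H}.
\end{equation}
The numerator is positive at an admissible event. If $H(t_k)=0$, we read $\check\tau(t_k)=\infty$.

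\begin{thm}[Results under P-STC]\label{thm:stc}
Under the hypotheses of Theorem~\ref{thm:cetc}, replace \eqref{cetc} by \eqref{stc}. Then $\Gamma(t)\le0$ for all $t\ge0$, and R1--R5 hold.
\end{thm}

\begin{proof}
The spacing is built into \eqref{stc}. As in Theorem~\ref{thm:petc}, it suffices to show $\Gamma(t)\le0$ when $t_k$ is admissible and $t_k\le t<\min\{t_{k+1},T_k\}$. Put $u=t-t_k$. If $u\le\tau_d$, this is \eqref{quiet}. So assume $u<\check\tau(t_k)$.

The Cauchy--Schwarz inequality in \eqref{U}, together with \eqref{V1}, gives
\[
U^2\le\frac2{r_1^2}\big(\|L_1\|^2\|\alpha\|^2+\|L_2\|^2\|\beta\|^2\big)\le\frac{\varrho}{2C}V_1.
\]
Hence $Y:=\frac\varrho C\big(V_1(t_k)+V_1\big)$ satisfies $d^2\le2U(t_k)^2+2U^2\le Y$ and $Y(t_k)\le H(t_k)$. By \eqref{dV1}, $\dot Y\le\varrho^\star d^2\le(\nu-\eta)Y$. Apply Lemma~\ref{lem:key} with $q=0$ and $s=t_k$, and multiply by $e^{cu}$. With $H,m,W$ evaluated at $t_k$,
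\[
e^{(\eta+c)u}\,\Gamma(t)\le\Big(1+\frac{\theta\theta_m}{\nu}\Big)He^{(\nu+c)u}
-e^{cu}\Big(\theta m+\frac{\theta\theta_m}{\nu}H\Big)-\frac c{\theta_m}W.
\]
The right side is negative, because $e^{cu}\ge1$ and $u<\check\tau(t_k)$.
\end{proof}

\begin{rem}
For $c=0$, Theorems~\ref{thm:petc} and~\ref{thm:stc} give \cite[Theorem~2]{ZRDK}. For $c>0$ and $\eta\le b$, so that $b^\star=\eta$, they give \cite[Theorems~4 and~5]{ZRDK}. In \cite{ZRDK}, the condition $\eta\le b$ yields $W\ge0$ before the sign of $m$ is known. Working up to the first zero of $m$ makes that condition unnecessary.
\end{rem}

\section{Conclusions}\label{sec:concl}

For the linearized ARZ model under Assumption~\ref{asm}, the six triggers of \cite{ZRDK} are all governed by inequality \eqref{key}. The minimal dwell-time is the time that the weight $\varphi_a$ takes to rise from $1$ to $1/(1-\sigma)$. The periodic triggering function is, up to the factor $a$, the right side of \eqref{window} at $u=h$. The self-trigger waits for as long as an upper bound on the right side of \eqref{key} stays negative, and for at least $\tau_d$. The controllers are unchanged, so we refer to \cite{ZRDK} for simulations and traffic metrics.

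\section*{Appendix: Proof of Lemma~\ref{lem:plant}}

If $\omega$ is Lipschitz on $[0,D]$ and $f$ is locally integrable, then $F(t)=\int_0^D\omega(s)f(t-s)\,ds$ is locally absolutely continuous, and
\begin{equation}\label{rule}
\dot F(t)=\omega(0)f(t)-\omega(D)f(t-D)+\int_0^D\omega'(s)f(t-s)\,ds.
\end{equation}
Indeed, integration by parts expresses $F$ as the right side of \eqref{rule} with $f$ replaced by a primitive of $f$. Fubini's theorem then gives the claim.

Substituting \eqref{char} in \eqref{V1} gives $V_1(t)=\theta_m\int_0^De^{-\mu s}d^2(t-s)\,ds$. Also $\alpha(\ell,t)=-r_0r_1d(t-D)$. So \eqref{rule} yields
\[
\dot V_1=\theta_md^2-Ce^{-\mu\ell/\lambda_1}\alpha^2(\ell,t)-\mu V_1.
\]
By \eqref{coerc}, \eqref{consts}, and the choice of $C$, we have $S\le(\mu-b)V_1+Ce^{-\mu\ell/\lambda_1}\alpha^2(\ell,t)$. This proves \eqref{dV1}.

Next, apply \eqref{rule} to \eqref{conv} and return to the variable $x$ through \eqref{char}:
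\[
-\dot d=\dot U=\lambda_2L_2(\ell)\,d-\frac{\lambda_1}{r_1}L_1(\ell)\,\alpha(\ell,t)
+\frac{\lambda_1}{r_1}\int_0^\ell L_1'\alpha\,dx-\frac{\lambda_2}{r_1}\int_0^\ell L_2'\beta\,dx.
\]
The Cauchy--Schwarz inequality, applied to the four-term sum and then to the two integrals, gives
\[
(\dot d)^2\le\varepsilon_0d^2+\varepsilon_1\|\alpha\|^2+\varepsilon_2\|\beta\|^2+\varepsilon_3\alpha^2(\ell,t)
=\varepsilon_0d^2+(1-\sigma)\theta S.
\]
Since $2d\dot d\le d^2+(\dot d)^2$ and $1+\varepsilon_0=a-\eta$, inequality \eqref{dd} follows. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ADM} J.~Auriol and F.~Di~Meglio, ``An explicit mapping from linear first order hyperbolic PDEs to difference systems,'' \emph{Syst. Control Lett.}, vol.~123, 2019.

\bibitem{AR} A.~Aw and M.~Rascle, ``Resurrection of `second order' models of traffic flow,'' \emph{SIAM J. Appl. Math.}, vol.~60, no.~3, 2000.

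\bibitem{BBELL} N.~Baloul, L.~Baudouin, S.~Ervedoza, T.~Liard, and P.~Lissy, ``Observer-based event-triggered control of infinite-dimensional linear systems,'' arXiv:2610.37069, 2026.

\bibitem{CTN} D.~Carnevale, A.~R. Teel, and D.~Ne\v{s}i\'c, ``A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~5, 2007.

\bibitem{CVKB} J.-M. Coron, R.~Vazquez, M.~Krstic, and G.~Bastin, ``Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~3, 2013.

\bibitem{DBH} V.~S. Dolk, D.~P. Borgers, and W.~P. M.~H. Heemels, ``Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~1, 2017.

\bibitem{EGMP} N.~Espitia, A.~Girard, N.~Marchand, and C.~Prieur, ``Event-based boundary control of a linear $2\times2$ hyperbolic system via backstepping approach,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~8, 2018.

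\bibitem{EYK} N.~Espitia, H.~Yu, and M.~Krstic, ``Event-triggered varying speed limit control of stop-and-go traffic,'' \emph{IFAC-PapersOnLine}, vol.~53, no.~2, 2020.

\bibitem{Gir} A.~Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~7, 2015.

\bibitem{OC} P.~Ong and J.~Cort\'es, ``Performance-barrier-based event-triggered control with applications to network systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~7, 2024.

\bibitem{RD} B.~Rathnayake and M.~Diagne, ``Observer-based periodic event-triggered and self-triggered boundary control of a class of parabolic PDEs,'' arXiv:2312.01313, 2023.

\bibitem{RD26} B.~Rathnayake and M.~Diagne, ``Global exponential stabilization of $2\times2$ linear hyperbolic PDEs via dynamic event-triggered backstepping control,'' \emph{Automatica}, vol.~183, 112617, 2026.

\bibitem{RDCK} B.~Rathnayake, M.~Diagne, J.~Cort\'es, and M.~Krstic, ``Performance-barrier event-triggered control of a class of reaction-diffusion PDEs,'' \emph{Automatica}, vol.~174, 112181, 2025.

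\bibitem{SD} E.~Somathilake and M.~Diagne, ``Observer-based performance-barrier event-triggered control of $2\times2$ linear hyperbolic PDEs,'' arXiv:2604.02508, 2026.

\bibitem{SRD} E.~Somathilake, B.~Rathnayake, and M.~Diagne, ``Output feedback periodic event-triggered and self-triggered boundary control of coupled $2\times2$ linear hyperbolic PDEs,'' \emph{Automatica}, vol.~179, 112433, 2025.

\bibitem{Tab} P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, 2007.

\bibitem{VKC} R.~Vazquez, M.~Krstic, and J.-M. Coron, ``Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system,'' in \emph{Proc. 50th IEEE Conf. Decision and Control and European Control Conf.}, 2011, pp.~4937--4942.

\bibitem{YK} H.~Yu and M.~Krstic, ``Varying speed limit control of Aw-Rascle-Zhang traffic model,'' in \emph{Proc. 21st Int. Conf. Intelligent Transportation Systems}, 2018.

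\bibitem{HMZ} H.~M. Zhang, ``A non-equilibrium traffic model devoid of gas-like behavior,'' \emph{Transp. Res. Part B}, vol.~36, no.~3, 2002.

\bibitem{ZRDK} P.~Zhang, B.~Rathnayake, M.~Diagne, and M.~Krstic, ``Performance-barrier event-triggered PDE control of traffic flow,'' \emph{IEEE Trans. Autom. Control}, 2025. Statement numbers refer to arXiv:2501.00722.

\end{thebibliography}

\end{document}
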